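# Skewness and the Cost of Reusing Samples in Non-convex Euclidean Distance Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean distance geometry (EDG) problem asks for $n$ points in $\mathbb R^r$ given some of their distances. Smith, Cai and Tasissa solve it with a Riemannian pseudo-gradient update, which they apply either to the whole sample or to a different batch at each step. Such resampling is usually regarded as a proof device. We show that here it changes the required number of distances by a power of the rank. When the whole sample is reused, the spectrum of the linearized method lies near a cross whose size is set by the skewness vector of the points. This gives a sharp threshold for local convergence on strongly skewed configurations. For certain generic, incoherent, well-conditioned configurations of growing dimension, the threshold is $\frac12nr^{3/2}$ distances, and below it no step-size rule is locally linearly convergent. The exponent $3/2$ is the worst possible, although the restricted isometry property always requires exponent $2$. If the same data are split into batches and used cyclically, $O(nr\log n)$ distances give local linear convergence for every incoherent configuration.

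## 1 Introduction

Sensor localization, molecular conformation and dimensionality reduction all require placing points in space from an incomplete list of distances. This task is the Euclidean distance geometry (EDG) problem. A centered configuration of $n$ points spanning $\mathbb R^r$ is determined, up to an orthogonal map, by its rank-$r$ Gram matrix $X$. Each squared distance is a coefficient of $X$ in a non-orthogonal basis, so EDG is a low-rank completion problem.

Let $\Omega$ be the set of observed pairs, and let $\mathcal R_\Omega$ be the oblique projection that keeps the observed coefficients. Smith, Cai and Tasissa [1] introduced the *Riemannian pseudo-gradient* update

$$X_{l+1}=\mathcal H_r\big(X_l+t_l\,\mathcal P_{\mathbb T_l}\mathcal R_{\Omega_l}(X-X_l)\big).\tag{1}$$

Here $t_l\ge0$ is a step size, $\mathcal P_{\mathbb T_l}$ projects onto the tangent space at $X_l$, and $\mathcal H_r$ takes a best rank-$r$ approximation. Their main algorithm uses $\Omega_l=\Omega$ at every step. They prove its local convergence from $O(\nu^2r^2n\log n)$ samples, where $\nu$ is an incoherence parameter, through a restricted isometry property (RIP). Their refined initialization uses the same update with a new batch $\Omega_l$ at each step.

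In ordinary matrix completion, resampling makes proofs easier, and much work has gone into showing that it can be dropped. But $\mathcal R_\Omega$ is not self-adjoint, and (1) does not descend an objective function. We therefore ask:

> Does reusing the sample change the number of distances that the pseudo-gradient update really needs?

It does. The cause is a third moment of the configuration, which incoherence and the condition number do not measure.

### 1.1 Contributions

For bounded incoherence, the results are as follows.

1. **A sharp threshold under reuse.** We locate the leftmost eigenvalue of the linearized method in terms of the skewness of the points (Theorem 5.2). For an explicit family, local convergence begins at $(\frac12+o(1))nr^{3/2}$ samples. The lower bound covers every step-size rule (Theorem 6.1).
2. **Convergence without RIP.** Every configuration admits local convergence from $O(nr^{3/2}\log n)$ samples. RIP requires order $nr^2$ samples for every configuration of dimension at least $16$, so it cannot yield this bound (Theorem 5.4).
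3. **A polynomial gain from resampling.** Alternating between two batches needs only $O(nr^{4/3}\log n)$ samples. Cycling through $O(\log n)$ batches needs only $O(nr\log n)$ (Theorem 5.5).

All these statements concern local convergence. The separation concerns growing $r$.

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\operatorname{sym}(M)=(M+M^\top)/2$. The vector $\operatorname{diag}(M)$ is the diagonal of $M$, and $\operatorname{Diag}(x)$ is the diagonal matrix built from $x$. For elements $x,y$ of Euclidean spaces, $xy^*$ is the map $z\mapsto\langle y,z\rangle x$. The centering matrix is $J=I-\mathbf 1\mathbf 1^\top/n$. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants, and $n\ge3$.

The indices $\alpha,\beta$ range over unordered pairs $\{i,j\}$. Each pair belongs to $\Omega$ independently with probability $p$, as in [10, 11]; the model in [1] samples with replacement. We put $d=np$, so the expected sample size is $(n-1)d/2$.

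### 1.3 Organization

Sections 2 and 3 give background and related work, and Section 4 defines the two iterations. Section 5 states the general results, and Section 6 constructs the extremal family. Section 7 concludes. The remaining proofs are in Appendices A–E.

## 2 Background

### 2.1 The Dual Basis

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with zero row sums. For $\alpha=\{i,j\}$ set

$$w_\alpha=(e_i-e_j)(e_i-e_j)^\top,\qquad v_\alpha=-\operatorname{sym}(Je_ie_j^\top J).$$

The squared distance between points $i$ and $j$ is $\langle X,w_\alpha\rangle$. The two families are dual bases of $\mathbb S$, and the Gram matrix of $\{w_\alpha\}$ has spectrum in $[2,2n]$ [2, 3]. Thus, for $Y\in\mathbb S$,

$$Y=\sum_\alpha\langle Y,w_\alpha\rangle v_\alpha,\qquad\langle Y,v_{ij}\rangle=-Y_{ij},\qquad2\|Y\|_F^2\le\sum_\alpha\langle Y,w_\alpha\rangle^2\le2n\|Y\|_F^2.\tag{2}$$

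The sampling operator is $\mathcal R_\Omega Y=\sum_{\alpha\in\Omega}\langle Y,w_\alpha\rangle v_\alpha$. By (2), $\|\mathcal R_\Omega\|\le\sqrt n$.

### 2.2 The Fixed-Rank Manifold

Let the columns of $U$ be an orthonormal basis of the range of $X$, and let $\sigma_r$ be the least nonzero eigenvalue of $X$. Put $P=UU^\top$ and $Q=J-P$. The tangent space at $X$ to the rank-$r$ matrices in $\mathbb S$ is

$$\mathbb T=\{UZ^\top+ZU^\top:Z^\top\mathbf 1=0\}.$$

For $Y\in\mathbb S$,

$$\mathcal P_{\mathbb T}Y=Y-QYQ=PY+QYP,\qquad\|\mathcal P_{\mathbb T}Y\|_F^2\le2\|PY\|_F^2.\tag{3}$$

For any rank-$r$ matrix $X_l\in\mathbb S$ with tangent space $\mathbb T_l$, Wei et al. [4] (see also [1, Appendix E]) prove

$$\|\mathcal P_{\mathbb T_l}-\mathcal P_{\mathbb T}\|\le\frac{2\|X_l-X\|_F}{\sigma_r},\qquad\|(\mathcal I-\mathcal P_{\mathbb T_l})X\|_F\le\frac{\|X_l-X\|_F^2}{\sigma_r}.\tag{4}$$

### 2.3 Radius and Skewness

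The whitened points $u_i=\sqrt n\,U^\top e_i$ have mean zero and identity covariance. Their radius $R=\max_i\|u_i\|$ satisfies $r\le R^2\le n$. Up to an absolute constant, $R^2$ is the quantity $\nu r$ of [1].

The *skewness vector* of Móri, Rohatgi and Székely [5] is

$$\tau=\frac1n\sum_j\|u_j\|^2u_j.$$

We define

$$s_i=-\langle u_i,\tau\rangle,\qquad\gamma=\max_is_i.$$

Since $\sum_is_i=0$, we have $\gamma\ge0$. Cauchy–Schwarz gives $\|\tau\|^2\le\frac1n\sum_j\|u_j\|^4\le R^2r$. Hence

$$|s_i|\le R^2\sqrt r\le R^3.\tag{5}$$

## 3 Related Work

### 3.1 Resampling in Matrix Completion

Fresh batches were used to analyze alternating minimization [6] and to initialize Riemannian methods [4]. Leave-one-out arguments later handled iterations that reuse one sample [7, 8]. Recent work of this kind treats Riemannian methods at near-optimal sample sizes [9]. In these settings the sampling operator is positive semidefinite, so its compression to the tangent space has no negative eigenvalue. The obstruction found here cannot occur there.

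### 3.2 Dual Basis Algorithms for EDG

Tasissa and Lai [2] introduced the dual basis to analyze a convex program. Ghosh, Tasissa and Kümmerle [12] prove local convergence of a reweighted least squares method from $O(\nu rn\log n)$ samples, with a stronger notion of incoherence. The sequel [11] to [1] uses a self-adjoint operator and proves local convergence from $O(\nu^2r^2n\log n)$ samples.

After [1], the closest work is that of Li and Sun [10]. They analyze a factored, projected pseudo-gradient method without resampling, and obtain global recovery with a sample size cubic in $r$. Their experiments suggest that stabilizing this direction takes many more samples than identifying the points. We prove a statement of that kind for (1) in growing dimension. Our local sample bounds improve those in [1], though our neighborhoods of convergence are smaller.

### 3.3 Sources of the Techniques

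Decoupling the quadratic term of a Neumann series follows Candès and Recht [13]. The proof of Theorem 5.5(b) is a second-moment version of the entrywise estimate in Gross's golfing scheme [14], with batches generated as in [15]. Leverage-weighted bias is known in high-dimensional least squares; see Lei and Ding [16]. The logarithmic loss in Appendix C is familiar from Kahan's work on nearly Hermitian matrices [17].

## 4 Two Ways to Run the Pseudo-Gradient Update

**Full iteration.** Run (1) with $\Omega_l=\Omega$. A *step-size rule* is any choice of steps $t_l\ge0$. It may depend on the data, on the iterates, and even on $X$. Algorithm 2 of [1] is the full iteration with one such rule.

**Cyclic iteration with $K$ batches.**

1. Put $\hat p=1-(1-p)^{1/K}$, so that $\hat p\ge p/K$.
2. Assign each observed pair to each batch independently with probability $\hat p$, conditioned on at least one assignment.
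3. Run (1) with $t_l=1/\hat p$, visiting the batches in cyclic order.

Unconditionally, the batches are independent Bernoulli$(\hat p)$ samples with union $\Omega$. The cyclic iteration repeats the update of [1, Algorithm 3], without trimming. It uses exactly the same data as the full iteration.

**Definition 4.1.** An iteration is *locally convergent* if there are $M<\infty$ and $\rho<1$ such that, for every rank-$r$ matrix $X_0\in\mathbb S$ sufficiently close to $X$,

$$\|X_l-X\|_F\le M\rho^l\|X_0-X\|_F\qquad(l\ge0).$$

The constants and the neighborhood may depend on $X$ and on the sample.

The derivative at $X$ of a full step of size $t$ is $\mathcal I-tp\mathcal A$, where

$$\mathcal A=p^{-1}\mathcal P_{\mathbb T}\mathcal R_\Omega|_{\mathbb T}.$$

We have $\mathbb E\mathcal A=\mathcal I$, and the RIP of [1] says that $\|\mathcal A-\mathcal I\|$ is small. Since $\mathcal A$ can be far from normal, we study its eigenvalues directly.

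## 5 Theoretical Analysis

The first lemma passes from the linearization to the iteration. It is deterministic.

**Lemma 5.1 (Linearization).**

(a) *Fix sets $\Omega_l$ and steps $0\le t_l\le t$, and put $\mathcal L_l=\mathcal I-t_l\mathcal P_{\mathbb T}\mathcal R_{\Omega_l}|_{\mathbb T}$. Suppose that $\|\mathcal L_{l-1}\cdots\mathcal L_k\|\le M\rho^{l-k}$ for all $0\le k\le l$, with $\rho<1$. If*

$$\|X_0-X\|_F\le\frac{(1-\rho)\sigma_r}{128M^2(1+2t\sqrt n)^2},$$

*then $\|X_l-X\|_F\le4M\big(\frac{1+\rho}2\big)^l\|X_0-X\|_F$ for all $l$.*

(b) *If $\mathcal A$ has an eigenvalue with negative real part, then no step-size rule makes the full iteration locally convergent.*

*Proof.* See Appendix D. ∎

### 5.1 Reusing the Sample

Define

$$\zeta=\frac{(1-p)\gamma}{d},\qquad\omega=\max\{1,\sqrt\zeta\},\qquad\mathcal Z=\Big\{z\in\mathbb C:\ z^2\in\frac{1-p}d\big[\min_is_i,\ \max_is_i\big]\Big\}.$$

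The set $\mathcal Z$ is a cross. It consists of the real segment $[-\sqrt\zeta,\sqrt\zeta]$ and a segment of the imaginary axis.

**Theorem 5.2 (Spectrum of the sampling operator).** *Consider any sequence of configurations and sampling rates with*

$$d\ge R^2/2,\qquad\frac{\min\{n,\max(d,\gamma)\}}{R^{14/5}\log^2n}\longrightarrow\infty.\tag{6}$$

*With probability $1-O(n^{-2})$, every eigenvalue of $\mathcal A$ lies within $o(\omega)$ of $1+\mathcal Z$, and*

$$\min_{\lambda\in\operatorname{spec}\mathcal A}\operatorname{Re}\lambda=1-\sqrt{\frac{(1-p)\gamma}{np}}+o(\omega).$$

*Proof sketch.* We write $\mathcal A-\mathcal I=\mathcal B+\mathcal C\mathcal D$, where $\mathcal B$ and $\mathcal C$ are centered random operators and $\mathcal D$ reads the diagonal of a matrix. The eigenvalues are governed by $\mathcal D\mathcal B\mathcal C$. Because $\mathcal B$ and $\mathcal C$ use the same sample, this product has a nonzero mean, close to $\frac{1-p}d\operatorname{Diag}(s)Q$. Appendix B proves concentration around this mean. Appendix C then locates the eigenvalues. ∎

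**Corollary 5.3 (Sharp threshold).** *Assume (6) and fix $\varepsilon>0$. The following hold with probability $1-O(n^{-2})$.*

- *If $np\ge(1+\varepsilon)(1-p)\gamma$, the full iteration is locally convergent for every sufficiently small positive constant step.*
- *If $np\le(1-\varepsilon)(1-p)\gamma$, no step-size rule makes it locally convergent.*

*Proof.* In the first case all eigenvalues of $\mathcal A$ have positive real part. Hence $\mathcal I-tp\mathcal A$ has spectral radius below one for small $t>0$, and Lemma 5.1(a) applies. In the second case Lemma 5.1(b) applies. ∎

**Remark 1.** The following heuristic explains the threshold and is not used in the proofs. If only point $i$ moves, its restoring matrix is $d^{-1}\sum_{j\sim i}u_j(u_j-u_i)^\top$, summed over its neighbors in $\Omega$. The determinant has the sign of $1-\langle u_i,\hat b\rangle$, where $\hat b$ minimizes $\sum_{j\sim i}(1-\langle u_j,b\rangle)^2$. Over all $n$ points the minimizer is zero. Over $d\ll n$ random neighbors it has bias about $-\tau/d$. The sign therefore changes near $d=s_i$.

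The next result is non-asymptotic and makes no assumption on skewness.

**Theorem 5.4 (Convergence below the RIP threshold).**

(a) *Let $d\ge CR^3\log n$. With probability $1-O(n^{-2})$, the full iteration with $t_l=1/p$ satisfies*

$$\|X_l-X\|_F\le12\sqrt R\,(3/4)^l\|X_0-X\|_F$$

*whenever $\|X_0-X\|_F\le cp^2\sigma_r/(nR)$.*

(b) *Let $R\ge4$ and $p\le1/4$. With probability at least $1-2e^{-cd}$, we have $\|\mathcal A\|\ge R^2/(8\sqrt d)$. On this event, $\|\mathcal A-\mathcal I\|<1$ requires $d>R^4/256$.*

*Proof.* See Appendix B.2. ∎

### 5.2 Resampling

With independent batches, the product responsible for the threshold has mean zero.

**Theorem 5.5 (Cyclic resampling).** *For every configuration, each of the following holds with probability $1-O(n^{-2})$.*

(a) *If $K=2$ and $d\ge CR^{8/3}\log n$, the cyclic iteration is locally convergent.*

(b) *If $K=\lceil16\log n\rceil$ and $d\ge22R^2K$, the cyclic iteration satisfies*

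$$\|X_l-X\|_F\le4n^4(0.9)^l\|X_0-X\|_F$$

*whenever $\|X_0-X\|_F\le cn^{-11}\sigma_r$.*

*Proof.* See Appendix E. ∎

## 6 An Extremal Configuration

Two clusters with different spreads, together with two points on their common axis, attain the order of (5). Call a configuration *generic* if its coordinates, before centering, are algebraically independent.

**Theorem 6.1 (Separation).** *Let $n\to\infty$, with $\log^{21}n\le r=o(n^{2/3})$ and $n=2+4(r-1)k$ for an integer $k$. There are generic configurations with $R^2\le2r$ and $\|X\|/\sigma_r\le2$ for which the following hold with probability tending to one, for each fixed $\varepsilon>0$.*

1. *If $d\le(1-\varepsilon)r^{3/2}$, no step-size rule makes the full iteration locally convergent.*
2. *If $d\ge(1+\varepsilon)r^{3/2}$, the full iteration with $t_l=1/p$ is locally convergent.*
3. *If $d\ge Cr\log n$, the cyclic iteration with $\lceil16\log n\rceil$ batches is locally convergent.*

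*Proof.* Let $a,b>0$ satisfy $a^2=(n-2r)/(n-2)$ and $b^2=n/(2k)$. In $\mathbb R^r$, take

- $(n-2)/2$ copies of $-ae_1$;
- $k$ copies of each point $ae_1\pm be_j$, for $2\le j\le r$;
- the two points $\pm\sqrt r\,e_1$.

These points have mean zero and identity covariance, and $R^2=a^2+b^2<2r$. Their skewness vector is

$$\tau=\frac{n-2}{2n}\,ab^2e_1=(r-1)a\,e_1.$$

Thus both $\gamma$ and $\max_i|s_i|$ equal $(1+o(1))r^{3/2}$. A sufficiently small generic perturbation preserves these asymptotics and the bounds on $R$ and the condition number.

If $d\ge r$, then (6) holds, because $r^{1/10}/\log^2n\to\infty$. For $r\le d\le(1-\varepsilon)r^{3/2}$ we have $p\to0$, and Corollary 5.3 gives statement 1.

If $d<r$, then with probability tending to one,

$$|\Omega|\le2nr/3<nr-r(r+1)/2.$$

A generic framework with so few edges is flexible [18]. Hence other rank-$r$ Gram matrices arbitrarily close to $X$ match the data. They are fixed points of (1), so statement 1 holds in this range too.

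For statement 2, Theorem 5.2 bounds the spectral radius of $\mathcal I-\mathcal A$ by $(1+\varepsilon)^{-1/2}+o(1)$, and Lemma 5.1(a) applies. Statement 3 follows from Theorem 5.5(b). ∎

In this range of $r$, Theorem 5.2 and (5) show that $d\ge3r^{3/2}$ suffices for every configuration with $R^2\le2r$. The worst-case local sample complexity of the full iteration over this class is therefore $\Theta(nr^{3/2})$, with no logarithmic factor.

## 7 Conclusion and Future Work

For incoherent configurations, the sampling operator of [1] has three different rank exponents. RIP requires exponent $2$. Local convergence with a reused sample has worst-case exponent $3/2$. Local convergence with cyclic resampling has exponent $1$. Thus the same update on the same data can be unstable when it uses all the data at once and convergent when it uses them in turns.

We have not proved global recovery at these sample sizes. Doing so would require a larger neighborhood in Theorem 5.5 and a matching initialization. We have also not optimized the exponent $14/5$ in (6), and the threshold for weakly skewed configurations is not determined here.

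## Appendix A: Concentration Tools and the Projected Dual Basis

Throughout the appendices,

$$h=\frac{R^2}n=\max_iP_{ii},\qquad q=\frac{h\log n}p,\qquad\eta=\sqrt q+q,\qquad\xi_\alpha=\frac{\mathbf 1[\alpha\in\Omega]}p-1.$$

Note that $h\ge1/n$ and $q\le\min(\eta,\eta^2)$. The $\xi_\alpha$ are independent and centered, with $|\xi_\alpha|\le1/p$ and $\mathbb E\xi_\alpha^2=(1-p)/p$.

Consider deterministic vectors $x_\alpha,y_\alpha$ in Euclidean spaces of dimension at most $n^2$. Say that the family $(x_\alpha,y_\alpha)$ has *size* $\theta$ if

$$\Big\|\sum_\alpha\|y_\alpha\|^2x_\alpha x_\alpha^*\Big\|+\Big\|\sum_\alpha\|x_\alpha\|^2y_\alpha y_\alpha^*\Big\|\lesssim h\theta^2,\qquad\max_\alpha\|x_\alpha\|\|y_\alpha\|\lesssim h\theta.$$

The rectangular matrix Bernstein inequality specializes as follows.

**Theorem A.1 ([19, Theorem 1.6]).** *A family of size $\theta$ satisfies $\|\sum_\alpha\xi_\alpha x_\alpha y_\alpha^*\|\lesssim\theta\eta$ with probability at least $1-n^{-10}$.*

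**Theorem A.2 (Decoupling [20]).** *Let $\xi'$ be an independent copy of $\xi$. For deterministic matrices $M_{\alpha\beta}$ and $x>0$,*

$$\mathbb P\Big(\Big\|\sum_{\alpha\ne\beta}\xi_\alpha\xi_\beta M_{\alpha\beta}\Big\|\ge x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{\alpha\ne\beta}\xi_\alpha\xi'_\beta M_{\alpha\beta}\Big\|\ge x\Big).$$

For $\alpha=\{i,j\}$ define

$$a_\alpha=\mathcal P_{\mathbb T}v_\alpha,\qquad g_\alpha=\operatorname{diag}(a_\alpha),\qquad f_\alpha=e_i+e_j,$$

and put $\mathcal M=\sum_\alpha\|g_\alpha\|^2a_\alpha a_\alpha^*$.

For $x,y\perp\mathbf 1$, equation (3) gives

$$\mathcal P_{\mathbb T}\operatorname{sym}(xy^\top)=\operatorname{sym}\big(x(Py)^\top+Px(Qy)^\top\big).\tag{7}$$

The diagonal of this matrix is $x\odot Py+Px\odot Qy$.

**Lemma A.3.**

1. *For $Y\in\mathbb T$, $\|\operatorname{diag}Y\|\le2\sqrt h\,\|Y\|_F$.*
2. *$\|a_\alpha\|_F^2\le2h$ and $\|g_\alpha\|^2\le8h^2$.*
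3. *$\sum_\alpha a_\alpha a_\alpha^*\preceq\frac12\mathcal I$ and $\sum_\alpha g_\alpha g_\alpha^\top\preceq2hI$.*
4. *For $c_\alpha\ge0$, $\|\sum_\alpha c_\alpha f_\alpha f_\alpha^\top\|\le2\max_i\sum_{j\ne i}c_{ij}$.*
5. *For each $i$, $\sum_{j\ne i}\|g_{ij}\|^2\le4h$.*
6. *$\|\mathcal M\|\le4h^2$, and $\sum_{l\ne k}\langle a_{kl},\mathcal Ma_{kl}\rangle\le12h^2$ for each $k$.*

*Proof.* From $Y=PY+QYP$ we get $|Y_{kk}|\le\sqrt h(\|Ye_k\|+\|YQe_k\|)$, which gives item 1. Item 2 follows from $\|Pv_\alpha\|_F\le\sqrt h$, (3) and item 1. For $Y\in\mathbb T$, (2) gives

$$\sum_\alpha\langle Y,a_\alpha\rangle^2=\sum_{i<j}Y_{ij}^2\le\tfrac12\|Y\|_F^2.$$

With item 1, this proves item 3. Item 4 follows from $(x_i+x_j)^2\le2x_i^2+2x_j^2$.

By (7), $g_{ij}=-(Je_i\odot Pe_j+Pe_i\odot Qe_j)$. Hence

$$\sum_{j\ne i}\|g_{ij}\|^2\le2\sum_kJ_{ki}^2P_{kk}+2\sum_kP_{ki}^2Q_{kk}\le4h,$$

which is item 5.

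The bound on $\|\mathcal M\|$ follows from items 2 and 3. Now fix $k$. By (7),

$$a_{ij}e_k=-\tfrac12\big(P_{jk}Je_i+J_{ik}Pe_j+Q_{jk}Pe_i+P_{ik}Qe_j\big).$$

Thus $\|a_{ij}e_k\|^2\le m_i+m_j$, where $m_i=P_{ik}^2+h(J_{ik}^2+Q_{ik}^2)$ and $\sum_im_i\le3h$. Since $\langle a_\alpha,a_{kl}\rangle=-(a_\alpha)_{kl}$, item 5 gives

$$\sum_{l\ne k}\langle a_{kl},\mathcal Ma_{kl}\rangle\le\sum_\alpha\|g_\alpha\|^2\|a_\alpha e_k\|^2\le\sum_im_i\sum_{j\ne i}\|g_{ij}\|^2\le12h^2.\qquad∎$$

## Appendix B: Estimates for the Sampling Operator

For $Y\in\mathbb T$ we have $\langle Y,w_\alpha\rangle=2\langle Y,a_\alpha\rangle+f_\alpha^\top\operatorname{diag}Y$. By (2), the operator $\mathcal N=\mathcal A-\mathcal I$ therefore satisfies

$$\mathcal NY=\sum_\alpha\xi_\alpha\langle Y,w_\alpha\rangle a_\alpha=(\mathcal B+\mathcal C\mathcal D)Y,\tag{8}$$

where

$$\mathcal B=2\sum_\alpha\xi_\alpha a_\alpha a_\alpha^*,\qquad\mathcal C=\frac1{\sqrt n}\sum_\alpha\xi_\alpha a_\alpha f_\alpha^*,\qquad\mathcal DY=\sqrt n\operatorname{diag}Y.$$

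Lemma A.3 gives $\|\mathcal D\|\le2R$. It also shows that the families $(a_\alpha,a_\alpha)$, $(a_\alpha,f_\alpha/\sqrt n)$ and $(g_\alpha,f_\alpha)$ have size $1$. Since $\mathcal D\mathcal C=\sum_\alpha\xi_\alpha g_\alpha f_\alpha^\top$, Theorem A.1 gives

$$\|\mathcal B\|+\|\mathcal C\|+\|\mathcal D\mathcal C\|\lesssim\eta\tag{9}$$

with probability $1-O(n^{-10})$.

### B.1 The Quadratic Term

**Lemma B.1.** *Let $\mathcal C'$ be defined from an independent copy $\xi'$ of $\xi$, and let $S=\frac{1-p}d\operatorname{Diag}(s_1,\dots,s_n)$. With probability $1-O(n^{-2})$,*

$$\|\mathcal D\mathcal B\mathcal C'\|\lesssim\eta^2,\qquad\|\mathcal D\mathcal B\mathcal C-SQ\|\lesssim\eta^2+\frac{R^5}{nd}.$$

*Proof.* **Independent samples.** Write

$$\mathcal D\mathcal B\mathcal C'=2\sum_\alpha\xi_\alpha g_\alpha y_\alpha^\top,\qquad y_\alpha=\sqrt n\,(\mathcal C')^*a_\alpha=\sum_\beta\xi'_\beta\langle a_\alpha,a_\beta\rangle f_\beta.$$

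For fixed $\alpha$, the family $(f_\beta,\langle a_\alpha,a_\beta\rangle)_\beta$ has size $1$, by items 2 and 3 of Lemma A.3. The family $(\mathcal M^{1/2}a_\beta,f_\beta)_\beta$ has size $\sqrt h$, by items 2, 3, 4 and 6. So with probability $1-O(n^{-8})$,

$$\max_\alpha\|y_\alpha\|\lesssim\eta,\qquad\Big\|\sum_\alpha\|g_\alpha\|^2y_\alpha y_\alpha^\top\Big\|=\|\sqrt n\,\mathcal M^{1/2}\mathcal C'\|^2\lesssim h\eta^2.$$

Condition on such a $\xi'$. By items 2 and 3, the family $(g_\alpha,y_\alpha)$ then has size $\eta$. Theorem A.1 proves the first bound.

**Fluctuations under reuse.** Put $c_\alpha=2\|a_\alpha\|_F^2\le4h$. Then

$$\mathcal D\mathcal B\mathcal C=2\sum_{\alpha\ne\beta}\xi_\alpha\xi_\beta\langle a_\alpha,a_\beta\rangle g_\alpha f_\beta^\top+\sum_\alpha\xi_\alpha^2c_\alpha g_\alpha f_\alpha^\top.\tag{10}$$

The decoupled version of the first sum is

$$\mathcal D\mathcal B\mathcal C'-\sum_\alpha\xi_\alpha\xi'_\alpha c_\alpha g_\alpha f_\alpha^\top.$$

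Given $\xi'$, the family $(\xi'_\alpha c_\alpha g_\alpha,f_\alpha)$ has size $h/p\le\eta$. Theorems A.1 and A.2 therefore bound the first sum in (10) by $C\eta^2$.

For the second sum, use the identity

$$\xi_\alpha^2=\frac{1-p}p+\frac{1-2p}p\,\xi_\alpha.$$

Its random part again comes from a family of size $h/p$. Thus, with probability $1-O(n^{-2})$,

$$\Big\|\mathcal D\mathcal B\mathcal C-\frac{1-p}pG\Big\|\lesssim\eta^2,\qquad\text{where }G=\sum_\alpha c_\alpha g_\alpha f_\alpha^\top.\tag{11}$$

**The mean.** Let $\ell=\operatorname{diag}P$. Since $\|a_\alpha\|_F^2=\|v_\alpha\|_F^2-\|Qv_\alpha Q\|_F^2$,

$$c_{ij}=J_{ii}J_{jj}+J_{ij}^2-Q_{ii}Q_{jj}-Q_{ij}^2=\big(1-\tfrac1n\big)(\ell_i+\ell_j)-\ell_i\ell_j-\tfrac2nP_{ij}-P_{ij}^2.$$

Hence $|c_{ij}-\ell_i-\ell_j|\le6h^2$. Let $G_0$ be $G$ with $c_{ij}$ replaced by $\ell_i+\ell_j$. Items 3 and 4 of Lemma A.3 give

$$\|G-G_0\|\le6h^2\sqrt{2h}\sqrt{2n}=12h^2R.$$

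For $x\in\mathbb R^n$, the vector $G_0x$ is obtained by applying $\operatorname{diag}\circ\,\mathcal P_{\mathbb T}$ to

$$\sum_{i<j}(\ell_i+\ell_j)(x_i+x_j)v_{ij}=-\operatorname{sym}\big(J\ell\,(Jx)^\top\big)+2J\operatorname{Diag}(\ell\odot x)J.$$

In this identity, double centering removes the terms $\ell_ix_i+\ell_jx_j$, and the last term accounts for the missing diagonal. That term has Frobenius norm at most $2h\|x\|$. By (7), the first term contributes

$$-J\ell\odot Px-P\ell\odot Qx.$$

The entries of $J\ell$ are at most $h$ in absolute value, while

$$(P\ell)_i=\sum_j\frac{\langle u_i,u_j\rangle}n\,\frac{\|u_j\|^2}n=-\frac{s_i}n.$$

Therefore $\|G-\frac1n\operatorname{Diag}(s)Q\|\le3h+12h^2R$. Substitute this into (11), using $h/p\le\eta^2$ and $h^2R/p=R^5/(nd)$. ∎

### B.2 Proof of Theorem 5.4

(a) Define a norm on $\mathbb T$ by $|Y|=\|Y\|_F+R^{-1/2}\|\mathcal DY\|$. It satisfies $\|Y\|_F\le|Y|\le3\sqrt R\,\|Y\|_F$. By (8) and (9),

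$$\|\mathcal NY\|_F\lesssim\eta(\|Y\|_F+\|\mathcal DY\|),\qquad\|\mathcal D\mathcal NY\|\lesssim\eta(R\|Y\|_F+\|\mathcal DY\|).$$

Thus $|\mathcal NY|\lesssim\sqrt R\,\eta\,|Y|$. If $d\ge CR^3\log n$ with $C$ large, then $|\mathcal NY|\le|Y|/2$. Apply Lemma 5.1(a) with $\mathcal L_l=-\mathcal N$, $M=3\sqrt R$ and $\rho=1/2$.

(b) Choose $i$ with $P_{ii}=h$. The vector $x=Pe_i/\sqrt h$ has unit length, and $x_i=\sqrt h$. Let $Y=2\operatorname{sym}(Je_ix^\top)\in\mathbb T$, so that $\|Y\|_F\le2$.

Put $y_j=x_i-x_j$ if $\{i,j\}\in\Omega$, and $y_j=0$ otherwise. Then $\mathcal R_\Omega Y=-J(e_iy^\top+ye_i^\top)J$. Since $Qx=0$,

$$p(\mathcal AY)x=-J\big(\langle y,x\rangle e_i+\sqrt h\,y\big).$$

At most $4/h\le n/4$ indices satisfy $x_j>\sqrt h/2$. By Chernoff's inequality, with probability at least $1-2e^{-cd}$, at least $d/2$ of the remaining indices are neighbors of $i$, and $i$ has at most $n/2-1$ neighbors in total. On this event $\|y\|^2\ge dh/8$.

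Any vector $z$ with at most $n/2$ nonzero entries satisfies $\|Jz\|^2\ge\|z\|^2/2$. Since $y_i=0$, we obtain $p\|\mathcal AY\|_F\ge h\sqrt d/4$. Hence $\|\mathcal A\|\ge R^2/(8\sqrt d)$. ∎

## Appendix C: Proof of Theorem 5.2

We work on the events of (9) and Lemma B.1. The rest of the argument is deterministic.

**Rescaling.** Put $\Gamma=d\omega^2=\max\{d,(1-p)\gamma\}$. Considering $p\le1/2$ and $p>1/2$ separately gives $\Gamma\ge\frac12\min\{n,\max(d,\gamma)\}$. By (6), both $n$ and $\Gamma$ are of larger order than $R^{14/5}\log^2n$. Since $d\ge R^2/2$,

$$\eta/\omega\lesssim R\log n/\sqrt\Gamma=o(R^{-2/5}).$$

Divide $\mathcal N,\mathcal B,\mathcal C,\mathcal Z$ by $\omega$, and $S$ by $\omega^2$, keeping their names. Then

$$\|\mathcal B\|+\|\mathcal C\|+\|\mathcal D\mathcal C\|=o(R^{-2/5}),\qquad\|\mathcal D\mathcal B\mathcal C-SQ\|=o(R^{-3/5}).\tag{12}$$

By (5), we also have

$$\|S\|\le R^3/\Gamma=o(R^{1/5}/\log^2n).\tag{13}$$

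The real segment of $\mathcal Z$ is now $[-x_*,x_*]$, where $x_*^2=\max_iS_{ii}\le1$. Fix $\varepsilon\in(0,1)$. We show, for large $n$, that the spectrum of $\mathcal N$ lies within $\varepsilon$ of $\mathcal Z$, and that its least real part is within $11\varepsilon$ of $-x_*$. Asymptotic notation below may depend on $\varepsilon$.

**Reduction to an $n\times n$ matrix.** For $|z|\ge\varepsilon$, the operator $z-\mathcal B$ is invertible. Define

$$F(z)=z^2\big(I-\mathcal D(z-\mathcal B)^{-1}\mathcal C\big).$$

By (8), $z-\mathcal N$ is invertible exactly when $F(z)$ is. In that case

$$F(z)^{-1}=z^{-2}\big(I+\mathcal D(z-\mathcal N)^{-1}\mathcal C\big).\tag{14}$$

Expanding the resolvent gives

$$F(z)=z^2-z\mathcal D\mathcal C-\mathcal D\mathcal B\mathcal C-\mathcal D\mathcal B^2(z-\mathcal B)^{-1}\mathcal C.$$

By (12) and $\|\mathcal D\|\le2R$, there is a positive $\Delta=o(R^{-1/5})$ such that

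$$\|F(z)-(z^2-SQ)\|\le\Delta|z|\qquad(|z|\ge\varepsilon).\tag{15}$$

**No eigenvalues away from the cross.** Put $H=QSQ$ and $\Lambda=1+R^3/\Gamma$. By (13), $\Lambda\Delta\to0$.

Each eigenvalue $\lambda$ of the symmetric matrix $H$ lies in $[\min_iS_{ii},\max_iS_{ii}]$, so $\pm\sqrt\lambda\in\mathcal Z$. One of the two numbers $|z\pm\sqrt\lambda|$ is at least $|z|$. Hence $|z^2-\lambda|\ge|z|\operatorname{dist}(z,\mathcal Z)$. Now use the identity

$$(z^2-SQ)^{-1}=z^{-2}\big(I+SQ(z^2-H)^{-1}Q\big).$$

Since $\operatorname{dist}(z,\mathcal Z)\le|z|$, it gives, for $|z|\ge\varepsilon$,

$$\|(z^2-SQ)^{-1}\|\le\frac{\Lambda}{\varepsilon^2|z|\operatorname{dist}(z,\mathcal Z)}.$$

By (15), whenever $|z|\ge\varepsilon$ and $\operatorname{dist}(z,\mathcal Z)\ge2\Lambda\Delta/\varepsilon^2$, the matrix $F(z)$ is invertible and

$$\|F(z)^{-1}\|\le\frac{2\Lambda}{\varepsilon^3\operatorname{dist}(z,\mathcal Z)}.\tag{16}$$

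As $0\in\mathcal Z$, all eigenvalues of $\mathcal N$ lie within $\varepsilon$ of $\mathcal Z$. If $x_*\le5\varepsilon$, this also proves the claim about the least real part.

**An eigenvalue at the left endpoint.** Suppose that $x_*>5\varepsilon$. Then $R^3/\Gamma\ge\varepsilon^2$, so (13) gives

$$\Lambda\Delta\log n\to0.\tag{17}$$

Choose $i$ with $S_{ii}=x_*^2$, and put $y=(I-Q)e_i$. Since $y_i=\|y\|^2\le2h$,

$$x_*^2\ge\lambda_{\max}(H)\ge(e_i-y)^\top S(e_i-y)\ge x_*^2-6h\|S\|.$$

Here $h\|S\|\le R^5/(n\Gamma)\to0$. Thus $z_0=-\sqrt{\lambda_{\max}(H)}$ satisfies $z_0=-x_*+o(1)$ and $4\varepsilon\le|z_0|\le1$. The matrices $H$ and $SQ$ have the same nonzero eigenvalues. So (15) shows that the least singular value of $F(z_0)$ is at most $\Delta$.

For a non-normal operator, a small singular value does not by itself give a nearby eigenvalue. We obtain one from the maximum principle.

Suppose that $\mathcal N$ has no eigenvalue within $3\varepsilon$ of $z_0$. Put $w=\varepsilon/(4\log n)$, and consider the rectangle

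$$\{z_0+x+\mathrm iy:\ |x|\le\varepsilon,\ |y|\le w\}.$$

Its points are at distance at least $\varepsilon$ from the spectrum and from the imaginary axis. Hence $F^{-1}$ is analytic near the rectangle, and $\log\|F^{-1}\|$ is subharmonic there.

Let $D=\dim\mathbb T\le n^2$. Throughout the rectangle,

$$\|(z-\mathcal N)^{-1}\|\le\frac{\|z-\mathcal N\|^{D-1}}{|\det(z-\mathcal N)|}\le(Cn/\varepsilon)^D.$$

By (14), $\log\|F^{-1}\|\le n^3$ there for large $n$. On the horizontal sides, the distance to $\mathcal Z$ is at least $w$. There (16) and (17) give

$$\|F^{-1}\|\le B:=\frac{2\Lambda}{\varepsilon^3w}.$$

Since $B\ge1$ and $2\cos1>1$, the harmonic function

$$\log B+2n^3\,\frac{\cosh(x/w)\cos(y/w)}{\cosh(\varepsilon/w)}$$

dominates $\log\|F^{-1}\|$ on all four sides. It therefore dominates it at the center, where its value is at most $\log B+4/n$. We conclude that

$$1/\Delta\le\|F(z_0)^{-1}\|\le2B=O(\Lambda\log n),$$

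which contradicts (17).

So $\mathcal N$ has an eigenvalue within $3\varepsilon$ of $z_0$. Since $\varepsilon$ was arbitrary, undoing the rescaling proves the theorem. ∎

## Appendix D: Proof of Lemma 5.1

Put $E_l=X_l-X$ and $\epsilon_l=\|E_l\|_F$. Let $W_l$ be the argument of $\mathcal H_r$ in (1). Since $X_{l+1}$ is a best rank-$r$ approximation of $W_l$,

$$\|W_l-X_{l+1}\|_F\le\|W_l-X_l\|_F\le t_l\sqrt n\,\epsilon_l.\tag{18}$$

Also $(\mathcal I-\mathcal P_{\mathbb T_l})E_l=-(\mathcal I-\mathcal P_{\mathbb T_l})X$, so (4) gives

$$\|(\mathcal I-\mathcal P_{\mathbb T})E_l\|_F\le3\epsilon_l^2/\sigma_r.\tag{19}$$

Suppose that $\epsilon_{l+1}<\sigma_r$. Then $X_{l+1}$ has rank $r$, and $\mathcal P_{\mathbb T_{l+1}}(W_l-X_{l+1})=0$. Therefore

$$\begin{aligned}\mathcal P_{\mathbb T}E_{l+1}-\mathcal L_l\mathcal P_{\mathbb T}E_l={}&-t_l\mathcal P_{\mathbb T}\mathcal R_{\Omega_l}(\mathcal I-\mathcal P_{\mathbb T})E_l-t_l\mathcal P_{\mathbb T}(\mathcal P_{\mathbb T_l}-\mathcal P_{\mathbb T})\mathcal R_{\Omega_l}E_l\\&-(\mathcal P_{\mathbb T}-\mathcal P_{\mathbb T_{l+1}})(W_l-X_{l+1}).\end{aligned}$$

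By (4), (18) and (19),

$$\|\mathcal P_{\mathbb T}E_{l+1}-\mathcal L_l\mathcal P_{\mathbb T}E_l\|_F\le\frac{t_l\sqrt n}{\sigma_r}\,\epsilon_l(5\epsilon_l+2\epsilon_{l+1}).\tag{20}$$

This remainder is linear in $t_l$, which allows arbitrary steps in part (b).

(a) Put $b=1+2t\sqrt n$ and $\bar\rho=(1+\rho)/2$. By (18), $\epsilon_{k+1}\le b\epsilon_k$. So the right side of (20) at step $k$ is at most $4b^2\epsilon_k^2/\sigma_r$.

Suppose that $\epsilon_k\le4M\bar\rho^k\epsilon_0$ for all $k<l$. Then $\epsilon_l\le4Mb\epsilon_0\le\sigma_r/6$, and (19) gives $\epsilon_l\le2\|\mathcal P_{\mathbb T}E_l\|_F$. Iterating (20),

$$\|\mathcal P_{\mathbb T}E_l\|_F\le M\rho^l\epsilon_0+\frac{64M^3b^2\epsilon_0^2}{\sigma_r}\sum_{k<l}\rho^{l-1-k}\bar\rho^k\le M\bar\rho^l\epsilon_0\Big(1+\frac{128M^2b^2\epsilon_0}{(1-\rho)\sigma_r}\Big).$$

The last factor is at most $2$, which closes the induction.

(b) Let $\lambda$ be an eigenvalue with $\operatorname{Re}\lambda=-\kappa<0$. Choose a complex linear functional $\phi$ of norm one with $\phi\circ\mathcal A=\lambda\phi$. Choose $Y\in\mathbb T$ with $\phi(Y)\ne0$, and take rank-$r$ starting points $X_0=X+\delta Y+O(\delta^2)$ with $\delta\downarrow0$.

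Suppose that some rule is locally convergent. Then $B=\sup_l\epsilon_l=O(\delta)$. Put $\phi_l=|\phi(\mathcal P_{\mathbb T}E_l)|$. Since $|1-t_lp\lambda|\ge1+t_lp\kappa$, inequality (20) gives

$$\phi_{l+1}\ge\phi_l+t_l\big(p\kappa\phi_l-7\sqrt n\,B^2/\sigma_r\big).$$

Here $\phi_0$ has order $\delta$, while $B^2=O(\delta^2)$. For small $\delta$, induction gives $\phi_l\ge\phi_0>0$ for every $l$. This contradicts $X_l\to X$. ∎

## Appendix E: Proof of Theorem 5.5

Let $\mathcal N_j=\mathcal B_j+\mathcal C_j\mathcal D$ be the operator (8) for batch $j$, with $\hat p$ in place of $p$. A step on that batch has linearization $-\mathcal N_j$.

(a) Apply (9) and the first bound of Lemma B.1. With probability $1-O(n^{-2})$, for both orderings $\{j,k\}=\{1,2\}$,

$$\|\mathcal B_j\|,\ \|\mathcal C_j\|,\ \|\mathcal D\mathcal C_j\|\le\theta,\qquad\|\mathcal D\mathcal B_k\mathcal C_j\|\le\theta^2,$$

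where $\theta$ is an absolute constant times $\sqrt{R^2\log n/d}$. Define two norms on $\mathbb T$ by

$$|Y|_j=\|Y\|_F+R^{-1/3}\|\mathcal DY\|+R^{-2/3}\theta^{-1}\|\mathcal D\mathcal B_jY\|.$$

For $Y'=\mathcal N_jY$ we have

$$\begin{aligned}\|Y'\|_F&\le\theta\|Y\|_F+\theta\|\mathcal DY\|,\\\|\mathcal DY'\|&\le\|\mathcal D\mathcal B_jY\|+\theta\|\mathcal DY\|,\\\|\mathcal D\mathcal B_kY'\|&\le2R\theta^2\|Y\|_F+\theta^2\|\mathcal DY\|.\end{aligned}$$

Hence $|\mathcal N_jY|_k\le4R^{1/3}\theta\,|Y|_j$. The factor is at most $1/2$ when $d\ge CR^{8/3}\log n$. Both norms are equivalent to the Frobenius norm, so Lemma 5.1(a) applies.

(b) For $\alpha=\{i,j\}$, item 3 of Lemma A.3 and (3) give

$$\sum_\beta\langle a_\beta,w_\alpha\rangle^2\le\tfrac12\|\mathcal P_{\mathbb T}w_\alpha\|_F^2\le\|Pw_\alpha\|_F^2=2\|P(e_i-e_j)\|^2\le8h.$$

Let $Y\in\mathbb T$ be random and independent of batch $k$. Cross terms vanish in (8), so

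$$\mathbb E\langle\mathcal N_kY,w_\alpha\rangle^2=\frac{1-\hat p}{\hat p}\sum_\beta\langle a_\beta,w_\alpha\rangle^2\,\mathbb E\langle Y,w_\beta\rangle^2\le\frac{8h}{\hat p}\max_\beta\mathbb E\langle Y,w_\beta\rangle^2.$$

By hypothesis, $8h/\hat p\le8/22<e^{-1}$.

Let $\Pi$ be a product of $m\le K$ cyclically consecutive operators $\mathcal N_k$. Its factors are independent. For fixed $Y$ with $\|Y\|_F=1$ we have $\langle Y,w_\alpha\rangle^2\le4$. Iterating the last estimate and using (2),

$$\mathbb E\|\Pi Y\|_F^2\le\frac12\binom n2\,4e^{-m}\le n^2e^{-m}.$$

Summing over an orthonormal basis of $\mathbb T$ gives $\mathbb E\|\Pi\|^2\le n^4e^{-m}$. By Markov's inequality, $\|\Pi\|\le n^4e^{-m/2}$ except with probability $n^{-4}$. There are $K^2\le n^2$ such products, so all these bounds hold with probability at least $1-n^{-2}$.

A product over a full cycle then has norm at most $n^4e^{-K/2}\le e^{-K/4}$. Consequently, any $m$ consecutive steps have a linearization of norm at most $n^4e^{-m/4}$. Apply Lemma 5.1(a) with $M=n^4$, $\rho=e^{-1/4}$ and $t=1/\hat p\le n$. Since $(1+e^{-1/4})/2<0.9$, the result follows. ∎
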